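# Optimal Anytime Top-Two Method with Offline Data and the Fluid Price of Anytime Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-2 methods and Track-and-Stop can identify the best arm with asymptotically minimal sample complexity, although their sampling rules never use the error probability $\delta$. We show that this fails once the experiment starts with offline data, and we determine what is possible instead. On every instance, the best asymptotic ratio between the online sample complexity of a $\delta$-free sampling rule and the information theoretic lower bound is the value of a deterministic fluid control problem. For best arm identification with $K$ arms, its worst case is exactly
$$\rho_K=\Big(1-\big(1-\tfrac1{K-1}\big)^{K-1}\Big)^{-1},$$
which increases to $e/(e-1)$. This limit is sharp within every single parameter exponential family. For general Gaussian identification problems the worst case is exactly $e$. We also give a top-2 algorithm, based on a multiplicative anchor with a random threshold, that attains $\rho_K$ uniformly over all offline sample sizes. It matches the lower bound when the offline data are few or absent.

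## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples sequentially from $K$ unknown distributions, or arms. It must name the arm with the largest mean with error probability at most $\delta$, using as few samples as possible. For single parameter exponential families (SPEF), [8] showed that $T^\star\log(1/\delta)$ samples are asymptotically necessary, and that Track-and-Stop needs no more.

Top-2 algorithms [16, 9, 19] are a cheaper alternative that chooses between the empirical best arm and one challenger. Bandyopadhyay, Juneja and Agrawal [2] made this choice optimal for every SPEF. Their AT2 algorithm follows the sign of an *anchor function*, which comes from the first order conditions of the lower bound. They also constructed the fluid dynamics of AT2 from an arbitrary initial allocation, and showed that it reaches the optimal proportions in finite time.

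All these sampling rules are *anytime*: only the stopping rule depends on $\delta$. One run of an optimal rule therefore serves every confidence level. The fluid model of [2] raises the question of whether this survives a nonzero initial allocation, which arises whenever there is a pilot study or a log of past observations. For that setting, [1] gave a lower bound on the number of online samples and an algorithm matching it, but its sampling rule needs $\delta$. Is the fluid path of AT2 optimal before it reaches the optimal proportions? If not, is any path optimal?

**Contributions - Algorithm:** We show that AT2 can exceed the lower bound by an arbitrarily large factor, already with three Gaussian arms. We propose Hedged AT2 (HAT2), which adds a second, multiplicative anchor and compares it with a threshold drawn once at random. HAT2 is anytime, and its sample complexity is at most $\rho_K$ times the lower bound plus $O(\log^{4/5}(1/\delta))$. The remainder does not depend on the offline sample sizes. Without offline data the factor is $1$, so the asymptotic optimality obtained in [2] is retained.

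**Fluid model:** An anytime rule traces one nondecreasing path of allocations, whereas the optimal allocation of an arm can *decrease* as the required confidence grows. We prove that this is the only obstruction, so that the best ratio on each instance is the value of a fluid problem. We then compute its worst case.

| Setting | Best possible ratio |
|---|---|
| BAI, no offline data | $1$ [8, 2] |
| BAI, offline data, sampling rule knows $\delta$ | $1$ [1] |
| BAI, offline data, anytime, $K$ arms | $\rho_K=1,\ 4/3,\ 27/19,\dots$ |
| The same within any one SPEF, $K$ unbounded | $e/(e-1)$ |
| Gaussian identification, offline data, anytime | $e$ |

The last three rows are proved here. Failure of optimality is not confined to special instances. A uniform pilot study causes it on every instance with at least three unit variance Gaussian arms and distinct means.

**Other related literature:** Biased offline data are treated in [18], and offline-to-online linear bandits in [4]. To our knowledge, the cost of anytime sampling with offline data has not been studied.

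Our constants are classical in online algorithms. The ratio $e/(e-1)$ and its finite version come from randomized ski rental [10], and reappear in primal-dual methods [3] and online vertex cover [17]. Splitting a cost into ski rental problems is an idea from [15]. The ratio $e$ comes from online bidding and incremental optimization [6, 14], whose averaging and dual arguments we adapt. In the fluid model, the greedy covering argument of [12] gives ratio $2$ for an even split between leader and challenger. Fluid controls that are optimal at all times have been studied for queues [5].

**Roadmap:** Section 2 states the fluid reduction and the exact prices. Section 3 presents HAT2 and its guarantee. Section 4 constructs its fluid path, and Section 5 compares the algorithm with that path. Section 6 gives an example. Complete proofs are in the appendices.

**Key limitations:** The prices concern the leading term, and the constants in our remainders depend on the instance. Offline sample sizes are deterministic, and offline and online samples have the same laws. Sharpness for each fixed $K$ uses Gaussian arms with unequal known variances. In the extremal instances the online budget is small relative to the offline data, and on other instances the price can be close to $1$.

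## 2 Problem description and lower bound

**Distributional assumption:** Fix an SPEF with open interval of means $\mathcal S$ and Kullback-Leibler divergence $d$. Arm $a\in[K]$ has unknown mean $\mu_a\in\mathcal S$ and belongs to a known SPEF with divergence $\gamma_a d$, where $\gamma_a>0$. The usual model is $\gamma_a\equiv1$. Gaussian arms with known variances have $d(x,z)=(x-z)^2/2$ and $\gamma_a=\sigma_a^{-2}$. For vectors, $|x|=\sum_a|x_a|$ and inequalities are coordinatewise.

**Fixed confidence set-up:** A set $\mathcal M\subset\mathcal S^K$ is partitioned into finitely many nonempty classes, at least two, and the learner must name the class of $\mu$. We consider two cases.

- *BAI.* The set $\mathcal M$ contains the vectors with a unique largest coordinate, and that coordinate gives the class. Here $K\ge2$, and arm $1$ denotes the best arm.
- *Gaussian identification.* The arms are Gaussian, and $\mathcal M$ and its partition are arbitrary. This includes best-$k$ identification and transductive linear bandits [7].

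An *instance* is a point $\mu\in\mathcal M$ at positive distance from the other classes.

**Algorithm:** The learner is given $n_a\ge0$ independent offline samples of each arm $a$. Let $N(t)$ be the vector of total counts after $t$ online pulls, so that $N(0)=n$. The learner stops after $\tau_\delta$ online pulls. It is *$\delta$-correct* if, for every $\mu\in\mathcal M$, it stops with a wrong answer with probability at most $\delta$. As in [1], the probability covers both kinds of samples.

An *anytime algorithm* has one sampling rule, which may be randomized and may depend on $n$. For each $\delta$ it has a $\delta$-correct stopping and recommendation rule.

For $\lambda\in\mathcal S^K$, let $i(\lambda)$ be its class, or a nearest class if $\lambda\notin\mathcal M$. For $N,n\in\mathbb R_+^K$ and a *level* $\ell>0$, define
$$F_\lambda(N)=\inf_{\lambda'\in\mathcal M\setminus i(\lambda)}\sum_aN_a\gamma_ad(\lambda_a,\lambda'_a),\qquad C_\lambda(n,\ell)=\min\{|x|:x\ge0,\ F_\lambda(n+x)\ge\ell\}.$$
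We omit the subscript when $\lambda=\mu$. The function $F$ is nondecreasing, concave, positively homogeneous and upper semicontinuous. Put $T^\star=C(0,1)<\infty$, and let $w$ attain this minimum. In BAI, $w$ is unique and $w/T^\star$ is the vector of optimal proportions. Superadditivity of $F$ gives
$$0\le C(n,\ell')-C(n,\ell)\le T^\star(\ell'-\ell)\qquad(\ell'\ge\ell).\tag{1}$$

We use the change of measure inequality [11, Lemma 1], with the offline samples as initial pulls. It says that a $\delta$-correct algorithm with $\mathbb E_\mu\tau_\delta<\infty$ satisfies
$$F\big(\mathbb E_\mu N(\tau_\delta)\big)\ge\log\frac1{2.4\delta}.\tag{2}$$
Thus $C(n,\log(1/\delta))$ is a lower bound on $\mathbb E_\mu\tau_\delta$, up to an additive constant [1].

**The price of anytime sampling:** Offline data affect the leading term when their size is comparable to $\log(1/\delta)$. For a profile $\nu\in\mathbb R_+^K$, define the *ratio* of an algorithm by
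$$\mathcal R(\mu,\nu)=\sup_{\ell>F(\nu)}\ \limsup_{s\to\infty}\frac{\mathbb E_\mu\tau_\delta}{s\,C(\nu,\ell)},\qquad\text{where } n=\lfloor s\nu\rfloor,\ \delta=e^{-s\ell}.$$
The *fluid price* $\rho^\star(\mu,\nu)$ is the least $\rho$ such that every finite set of levels $\ell_1<\dots<\ell_J$ admits a chain
$$0\le x^1\le\dots\le x^J,\qquad F(\nu+x^j)\ge\ell_j,\qquad|x^j|\le\rho\,C(\nu,\ell_j).\tag{3}$$
Some $\rho$ works by Lemma C.1, and a least one exists by compactness. For given levels, (3) is a convex feasibility problem.

**Theorem 2.1 (The fluid price is exact).** *In BAI and in Gaussian identification, the following hold.*

1. *Every anytime algorithm has $\mathcal R(\mu,\nu)\ge\rho^\star(\mu,\nu)$ for all instances $\mu$ and all $\nu$.*
2. *One anytime algorithm has $\mathcal R(\mu,\nu)=\rho^\star(\mu,\nu)$ for all instances $\mu$ and all $\nu\ne0$.*
3. *One algorithm whose sampling rule depends on $\delta$ has $\mathcal R(\mu,\nu)=1$ for all instances $\mu$ and all $\nu\neq0$.*

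**Theorem 2.2 (Values of the price).**

1. *In BAI with $K$ arms, $\rho^\star\le\rho_K$. The supremum of $\rho^\star$ over Gaussian means, known variances and profiles equals $\rho_K$.*
2. *In BAI within any one SPEF, with $\gamma_a\equiv1$, the supremum of $\rho^\star$ over $K,\mu,\nu$ equals $e/(e-1)$.*
3. *In BAI with $\gamma_a\equiv1$, suppose that $\nu_a/w_a$ has a unique maximizer $b$, and that at least two arms have mean larger than $\mu_b$. Then $\rho^\star(\mu,\nu)>1$.*
4. *In Gaussian identification, $\rho^\star\le e$. The supremum over transductive linear bandits equals $e$.*

For unit variance Gaussian arms, $w_1^2=\sum_{a\ne1}w_a^2$, and among the other arms $w_a$ increases strictly with $\mu_a$. Statement 3 therefore applies to $\nu=(1,\dots,1)$ whenever $K\ge3$ and the means are distinct.

**Proposition 2.1.** *Run AT2 with the offline samples included in its counts and means. For unit variance Gaussian arms with $\mu=(1,0,-1)$, it has $\sup_\nu\mathcal R(\mu,\nu)=\infty$.*

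## 3 Hedged Anchored Top-2 (HAT2) Algorithm

**Notation:** In BAI, $F(N)=\min_{a\ne1}W_a(N_1,N_a)$ [8], where the *index* of challenger $a$ is
$$W_a(y,z)=\min_x\{y\gamma_1d(\mu_1,x)+z\gamma_ad(\mu_a,x)\}.$$
Following [2, Appendix D.1], put
$$h_a(u)=\inf\{z:W_a(u,z)\ge1\},\qquad r_a(u)=-h_a'(u),$$
with $r_a=\infty$ where $h_a=\infty$. If the leader has $y=\ell u$ samples, arm $a$ needs $\ell h_a(u)$ samples to reach level $\ell$. Further leader samples reduce this need at rate $r_a(u)$. Where finite, $r_a$ decreases continuously and strictly from $\infty$ to $0$ (Appendix B). Minimizing $u+\sum_{a\ne1}h_a(u)$ gives
$$\sum_{a\ne1}r_a(w_1)=1,\qquad w_a=h_a(w_1).$$

The challengers whose offline data do not exceed their need form the set
$$B(u,\ell)=\{a\ne1:\ell h_a(u)\ge n_a\}=\{a\ne1:W_a(\ell u,n_a)\le\ell\}.$$

Let $m=K-1$ and $\theta=(1-1/m)^m$, so that $\rho_K=1/(1-\theta)$. Draw $U$ uniformly on $(0,1]$, once and independently of the data, and set
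$$\Theta=\frac{\rho_K-1}{\rho_K-1+U}\in[\theta,1).$$
The *anchor test* $\mathcal T_\mu(y,\ell)$ passes if, with $u=y/\ell$,
$$\sum_{a\ne1}r_a(u)\ge1\qquad\text{and}\qquad\Pi(u,\ell):=\prod_{a\in B(u,\ell)}(1-r_a(u))_+\le\Theta.\tag{4}$$
The first condition is the anchor of [2] evaluated at equal indexes, and it says that $u\le w_1$. The second is new. For any other mean vector $\lambda$ with a unique best arm, $\mathcal T_\lambda$ is defined in the same way, with that arm as leader.

**Stopping rule:** Let $\hat\mu(t)$ be the vector of means of all samples after $t$ online pulls, and let $Z_t=F_{\hat\mu(t)}(N(t))$. Set $Z_t=0$ if some empirical mean is undefined or outside $\mathcal S$. Write $L=\log(1/\delta)$. We stop and recommend $i(\hat\mu(t))$ at the first $t\ge1$ such that
$$Z_t>\beta(t,\delta):=b_t+\sqrt{2Kb_t}+2K,\qquad b_t=L+(K+1)\log(t+1).\tag{5}$$
This rule is $\delta$-correct for every sampling rule, in both settings of Section 2 (Lemma B.2).

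**Description of the HAT2 algorithm:** At online round $t$, carry out the first step that applies.

1. If $t=Kk^2+a$ with $k\in\{0,1,\dots\}$ and $a\in[K]$, pull arm $a$.
2. If $Z_{t-1}=0$, pull a least sampled arm.
3. Let $\hat i$ be the empirical best arm. If $\mathcal T_{\hat\mu(t-1)}(N_{\hat i}(t-1),Z_{t-1})$ passes, pull $\hat i$.
4. Pull a challenger with the smallest empirical index.

The test requires solving one monotone scalar equation per challenger. For Gaussian arms it is explicit: with $\Delta_a=\mu_1-\mu_a$,
$$h_a(u)=\frac{\sigma_a^2}{(\Delta_a^2/2-\sigma_1^2/u)_+},\qquad r_a(u)=\Big(\frac{\sigma_1h_a(u)}{\sigma_au}\Big)^2.$$

### 3.1 Theoretical guarantees

**Theorem 3.1 (Optimality of HAT2).** *HAT2 is anytime and $\delta$-correct. For every BAI instance there are constants $c,c_0>0$ such that, for all offline sample sizes $n$ and all $\delta\in(0,1)$,*
$$\mathbb E_\mu\tau_\delta\le\rho_K\,C(n,L)+c\,(1+L)^{4/5}.$$
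*If $|n|\le c_0L$, the bound holds with $1$ in place of $\rho_K$.*

By Theorems 2.1 and 2.2, no anytime algorithm has such a guarantee with a smaller constant than $\rho_K$.

**Proof idea of Theorem 3.1:** For each $\Theta$ we construct a fluid path, and bound its average cost using ski rental. We then show that the algorithm never gets far ahead of this path in any coordinate. The proof is in Appendix F.

## 4 Fluid dynamics

**Motivation:** A leader sample helps every challenger, while a challenger sample helps only one. Consider one additional leader sample. We can *buy* it at price $1$, or do without it and pay a *rent* $r_a$ for each challenger $a$ that runs out of offline data. Challengers run out one after another as the level rises, and an anytime rule does not know where the level will stop.

**Description of the fluid dynamics:** Here $\mu$ is known, $n\in\mathbb R_+^K$, and the level serves as time. If (4) holds at $(u,\ell)$, it also holds at smaller $u$ and at larger $\ell$. Moreover,
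$$\text{(4) holds whenever some }a\in B(u,\ell)\text{ has }r_a(u)\ge1.\tag{6}$$
In particular, it holds for small $u$, where $h_a(u)=\infty$. Hence $u_\Theta(\ell)=\sup\{u:\text{(4) holds}\}$ lies in $(0,w_1]$ and is nondecreasing in $\ell$. Define
$$M_1(\ell)=\max\{n_1,\ell u_\Theta(\ell)\},\qquad M_a(\ell)=\max\Big\{n_a,\ \sup_{0<l\le\ell}l\,h_a\big(M_1(l)/l\big)\Big\}\quad(a\ne1).$$
The supremum records that samples cannot be returned. The path $M$ is nondecreasing and satisfies $F(M(\ell))\ge\ell$. Its online cost is $D(\ell)=|M(\ell)-n|$.

**Theorem 4.1 (Cost of the fluid path).** *There are $c,c_0>0$, independent of $n$, $\ell$ and $\Theta$, such that:*

1. *$\mathbb E_\Theta D(\ell)\le\rho_KC(n,\ell)$.*
2. *$D(\ell)\le c\ell$.*
3. *If $|n|\le c_0\ell$, then $M(\ell)=\ell w$ and $D(\ell)=C(n,\ell)$.*

**Proof idea of Theorem 4.1:** We bound $D(\ell)$ and $C(n,\ell)$ by integrals over the normalized leader allocation $u$. At fixed $u$, the rents $r_a(u)$ do not depend on the level, and at most $m$ of them arrive. It then suffices to apply the following inequality at each $u$. Write $p(z)=\mathbb P(z\le\Theta)$, and use the convention $\infty\cdot0=0$.

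**Lemma 4.1.** *Let $0\le k\le m$ and $r_1,\dots,r_k\in(0,\infty]$. Put $\Pi_j=\prod_{i\le j}(1-r_i)_+$. Then*
$$p(\Pi_k)+\sum_{j\le k}r_j\big(1-p(\Pi_j)\big)\le\rho_K\min\Big\{1,\sum_{j\le k}r_j\Big\}.$$

## 5 Comparison of algorithmic allocations with the fluid path

The anchor test is discontinuous in the means. However, an error in the means can be absorbed into a change of level. Superscripts indicate the mean vector used.

**Lemma 5.1.** *There are $\epsilon_0,c>0$ with the following property. Let $\|\lambda-\mu\|_\infty\le\epsilon\le\epsilon_0$ and $\kappa=1+c\epsilon$. Then arm $1$ is best under $\lambda$, and $W_a/\kappa\le W_a^\lambda\le\kappa W_a$ for all $a\ne1$. Moreover, for all $n,\Theta,y,\ell$,*
$$\mathcal T_\mu(y,\ell/\kappa)\text{ passes}\ \Longrightarrow\ \mathcal T_\lambda(y,\ell)\text{ passes}\ \Longrightarrow\ \mathcal T_\mu(y,\kappa\ell)\text{ passes}.$$

Realize each arm as an infinite i.i.d. sequence that starts with its offline samples. Let $Q_\epsilon$ be the least $k\ge1$ such that, for every arm and every $j\ge k$, the mean of the first $j$ samples is within $\epsilon$ of the true mean. Put $T_\epsilon=K(Q_\epsilon^2+1)$. Step 1 of HAT2 ensures that $\|\hat\mu(t)-\mu\|_\infty\le\epsilon$ for all $t\ge T_\epsilon$.

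**Proposition 5.1.** *For $\epsilon$ and $\kappa$ as in Lemma 5.1, every arm $a$ and every $t\le\tau_\delta$, HAT2 satisfies*
$$N_a(t)\le M_a\big(\kappa\beta(t,\delta)\big)+c\,\epsilon\,\beta(t,\delta)+T_\epsilon+\sqrt t+2,$$
*where $c$ does not depend on $n,\delta,\epsilon$ or the sample path.*

**Proof idea of Proposition 5.1:** Up to the factor $\kappa$ in the level, the leader is pulled only when it lies below its fluid allocation. A challenger is pulled only when the leader lies above it, and then the challenger needs no more than in the fluid model.

## 6 An example

Take three unit variance Gaussian arms with $\Delta_2^2=54$, $\Delta_3^2=64$ and $\nu=(3,3,3)$. The indexes are
$$W_2=\frac{27}{1/N_1+1/N_2},\qquad W_3=\frac{32}{1/N_1+1/N_3}.$$

At level $111/2$, the unique optimal total allocation is $(37/9,\,37/9,\,3)$. It is optimal for the constraint on $W_2$ alone, and it satisfies the other constraint.

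At level $60$, the unique optimum is $(5,4,3)$. Both indexes equal $60$ there and $(4/5)^2+(3/5)^2=1$, so this point is $60w$.

Since $4<37/9$, the higher confidence calls for fewer samples of arm $2$, and no single run passes through both optima. The loss between these two levels is below one percent. Appendix C amplifies the same effect to the constants of Theorem 2.2.

## 7 Conclusion

Anytime sampling costs nothing without offline data because the optimal allocations then lie on a ray. From other initial allocations, its exact cost is the fluid price. The worst case of this price is $e/(e-1)$ for BAI and $e$ for Gaussian identification, and a top-2 rule with one additional anchor attains the BAI constant. The worst case prices for best-$k$ identification, and for a fixed number of equal variance Gaussian arms, remain open.

# Appendix

## A Outline

Appendix B collects facts about SPEFs. Appendix C proves the results of Section 2. It uses Theorem 4.1, which is proved independently in Appendix D. Appendices E and F analyze HAT2.

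Throughout, $c$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on the model and on $\mu$. The constant $\epsilon_0\le1$ is sufficiently small and has the same dependence.

## B Single parameter exponential family of distributions

Let $V$ be the variance function, which is smooth and positive on $\mathcal S$. Since $\partial_zd(x,z)=(z-x)/V(z)$,
$$d(x,z)=(z-x)^2\,\Psi(x,z),\qquad\Psi(x,z)=\int_0^1\frac{v\,dv}{V(x+v(z-x))}.\tag{7}$$
The function $\Psi$ is smooth and positive.

**Shape of the indexes:** The minimizer defining $W_a(y,z)$ is $x=(1-\phi)\mu_1+\phi\mu_a$, where $\phi=\gamma_az/(\gamma_1y+\gamma_az)$. The function $W_a$ is concave and homogeneous, with
$$\partial_1W_a=\gamma_1d(\mu_1,x),\qquad\partial_2W_a=\gamma_ad(\mu_a,x).$$
The ratio $R_a(q)=\partial_1W_a/\partial_2W_a$ depends only on $q=z/y$. It has positive derivative and increases from $0$ to $\infty$.

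The curve $W_a=1$ is parametrized by $u=1/W_a(1,q)$ and $h_a(u)=qu$, and along it $r_a(u)=R_a(q)$. As $q$ decreases from $\infty$ to $0$, $u$ increases from $1/(\gamma_1d(\mu_1,\mu_a))$ to $\infty$. At and below the left endpoint, $h_a=\infty$. Thus $h_a$ and $r_a$ are continuous maps into $(0,\infty]$, and they are strictly decreasing where finite.

**Lemma B.1.** *Let $\|\lambda-\mu\|_\infty\le\epsilon\le\epsilon_0$. In BAI, $W_a/(1+c\epsilon)\le W_a^\lambda\le(1+c\epsilon)W_a$. In both settings, $|F_\lambda(N)-F(N)|\le c\epsilon|N|$ and $F_\lambda(\mathbf 1)\ge F(\mathbf 1)/2>0$.*

*Proof.* By (7), with $x=(1-\phi)\lambda_1+\phi\lambda_a$,
$$W_a^\lambda(y,z)=\gamma_1y\phi\cdot(\lambda_1-\lambda_a)^2\big[\phi\Psi(\lambda_1,x)+(1-\phi)\Psi(\lambda_a,x)\big].$$
The factor $\gamma_1y\phi$ does not depend on $\lambda$. The rest is smooth and positive for $\phi\in[0,1]$ and $\lambda$ near $\mu$, so its logarithm is Lipschitz in $\lambda$ uniformly in $\phi$. This gives the first claim.

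In both settings, $F(N)\le c|N|$, by fixing one alternative. The bound on $|F_\lambda-F|$ follows for BAI. In the Gaussian setting, $i(\lambda)=i(\mu)$, and $\sqrt{F_\lambda(N)}$ is the distance from $\lambda$ to the other classes in the seminorm $(\sum_aN_a\gamma_av_a^2/2)^{1/2}$. Hence $|\sqrt{F_\lambda(N)}-\sqrt{F(N)}|\le c\epsilon\sqrt{|N|}$, which gives the same bound. The last claim follows by taking $\epsilon_0$ small. ∎

**Lemma B.2.** *The rule (5) is $\delta$-correct for every sampling rule, and $L\le\beta(t,\delta)\le L+c\sqrt{L+t}$ for $t\ge1$. For $\epsilon\le\epsilon_0$,*
$$\mathbb P(Q_\epsilon>k)\le2Ke^{-k\epsilon^2/c},\qquad\mathbb EQ_\epsilon^2\le c\epsilon^{-4}.$$

*Proof.* Fix a count vector $N$, and let $\bar X_a$ be the mean of the first $N_a$ samples of arm $a$. Put $Y_a=N_a\gamma_ad(\bar X_a,\mu_a)$, with $Y_a=0$ if $\bar X_a$ is undefined or outside $\mathcal S$. These variables are independent, and Chernoff's bound gives $\mathbb P(Y_a\ge z)\le2e^{-z}$. So $\sum_aY_a$ is stochastically dominated by $K\log2+\chi^2_{2K}/2$.

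By [13, Lemma 1], $\mathbb P(\chi^2_{2K}/2\ge K+\sqrt{2Kb}+b)\le e^{-b}$. Hence $\mathbb P(\sum_aY_a>\beta(t,\delta))\le\delta(t+1)^{-K-1}$.

If the recommendation at time $t$ is wrong, then $\mu$ is among the alternatives defining $Z_t$, so $Z_t\le\sum_aY_a$ at $N=N(t)$. There are at most $(t+1)^{K-1}$ possible values of $N(t)$. The error probability is therefore at most $\delta\sum_{t\ge1}(t+1)^{-2}<\delta$.

The bound on $\beta$ follows from $\log(t+1)\le\sqrt t$. By the maximal inequality for the exponential martingale, the sample mean of arm $a$ exceeds $\mu_a+\epsilon$ at some count $j\ge k$ with probability at most $e^{-k\gamma_ad(\mu_a+\epsilon,\mu_a)}$. The lower tail is symmetric, and (7) gives the bounds on $Q_\epsilon$. ∎

## C Proofs from Section 2

**Lemma C.1.** *In both settings, $\rho^\star\le e$.*

*Proof.* Let $c_j=C(\nu,\ell_j)$, attained at $x_*^j$. Levels with $c_j=0$ receive $x^j=0$, so assume that all $c_j>0$. For $b>0$, let $z(b)=x_*^j$ for the largest $j$ with $c_j\le b$, and let $z(b)=0$ if there is none. Put
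$$x^j=\int_0^{ec_j}z(b)\,\frac{db}b.$$
These vectors are nested, and $|z(b)|\le b$ gives $|x^j|\le ec_j$. The measure $db/b$ has mass one on $[c_j,ec_j]$. So $x^j$ dominates a convex combination of allocations that reach level $\ell_j$, and $F(\nu+x^j)\ge\ell_j$. ∎

### C.1 Proof of Theorem 2.1

**Statement 1:** Assume that $\mathcal R=\mathcal R(\mu,\nu)$ is finite. It suffices to consider levels $F(\nu)<\ell_1<\dots<\ell_J$. Put $\delta_j=e^{-s\ell_j}$.

All the stopping rules act on the same sampling process. Let $\tau_j'=\min_{i\ge j}\tau_{\delta_i}$, and recommend as the first of these rules to stop. This procedure is $J\delta_j$-correct, and $\tau_1'\le\dots\le\tau_J'$. The vectors $x_s^j=(\mathbb EN(\tau_j')-n)/s$ are therefore nested. By (2) and $\tau_j'\le\tau_{\delta_j}$,
$$F(\nu+x_s^j)\ge\ell_j-\frac{\log(2.4J)}s,\qquad|x_s^j|\le\mathcal R\,C(\nu,\ell_j)+o(1).$$
By upper semicontinuity, a limit point satisfies (3) with $\rho=\mathcal R$.

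**Statement 2:** Let $S=|n|$. The algorithm stops by (5) and samples as follows.

1. Pull each arm $\lceil\sqrt S\rceil$ times, and let $\lambda$ be the vector of empirical means.
2. Find the least $\hat\rho\in[1,e]$ for which there is a chain $0\le x^1\le\dots\le x^{S^2}$ with
$$F_\lambda(n+x^j)\ge j,\qquad|x^j|\le\hat\rho\,C_\lambda(n,j)+S^{-1/10}(S+j).$$
3. Raise the online counts to at least $\lceil x^1\rceil$, then to at least $\lceil x^2\rceil$, and so on.
4. Switch permanently to round robin if step 2 is undefined or infeasible, when the chain ends, or at time $S^3$.

Fix $\mu$, $\nu\ne0$ and $\ell>F(\nu)$, and let constants depend on them. As $s\to\infty$, we have $S\asymp s$. Put $\epsilon=S^{-1/5}$ and $\mathcal G=\{Q_\epsilon\le\lceil\sqrt S\rceil\}$. Lemma B.2 gives $\mathbb P(\mathcal G^c)\le2K\exp(-S^{1/10}/c)$.

Work on $\mathcal G$. Let $(\lambda',n')$ and $(\lambda'',n'')$ be the pairs $(\mu,s\nu)$ and $(\lambda,n)$, in either order. Suppose that $|x|\le cj$ and $F_{\lambda'}(n'+x)\ge j$. Since $n''+\mathbf 1\ge n'$, superadditivity and Lemma B.1 give, for $\eta\ge1$,
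$$F_{\lambda''}(n''+x+\eta\mathbf 1)\ge j-c\epsilon(S+j)+(\eta-1)F(\mathbf 1)/2.$$
The right side is at least $j$ for $\eta=\eta_j:=c'\epsilon(S+j)$, with $c'$ a large constant. Applying this to the minimizers, which have size at most $2Kj/F(\mathbf 1)$, yields
$$|C_\lambda(n,j)-C(s\nu,j)|\le K\eta_j.$$

By homogeneity, $(\mu,s\nu)$ has a chain (3) for the levels $1,\dots,S^2$ with ratio $\rho^\star=\rho^\star(\mu,\nu)\le e$. Add $\eta_j\mathbf 1$ to its $j$th term. The result is nested and feasible for $(\lambda,n)$, and its $j$th term has size at most $\rho^\star C_\lambda(n,j)+4K\eta_j$. Hence $\hat\rho\le\rho^\star$ for large $s$.

Take $j=\lceil s\ell+S^{9/10}\rceil$. By (1), the algorithm reaches its $j$th target at a time
$$t\le|x^j|+K(\sqrt S+1)\le\rho^\star sC(\nu,\ell)+O(S^{9/10}).$$
At that time $Z_t\ge j-cS^{4/5}>\beta(t,\delta)$, by Lemmas B.1 and B.2. So $\tau_\delta\le t$ on $\mathcal G$.

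On any sample path, after $k\ge Q_{\epsilon_0}$ cycles of round robin we have $Z_t\ge kF(\mathbf 1)/2$. Thus $\tau_\delta\le c(S^3+Q_{\epsilon_0})$, and Cauchy-Schwarz gives $\mathbb E[\tau_\delta;\mathcal G^c]=o(1)$. This proves $\mathcal R\le\rho^\star$.

**Statement 3:** Replace the chain by a single minimizer of $C_\lambda(n,j)$, with $j=\lceil\log(1/\delta)+S^{9/10}\rceil$. The same estimates give $\mathcal R\le1$, and (2) gives $\mathcal R\ge1$. ∎

### C.2 Embedding covering problems in the fluid model

Near a point where all indexes are equal, the constraints are almost linear. The next lemma perturbs the offline profile so that they become active one group at a time. When their gradients have very different sizes, the demand of a group stays almost constant while later groups arrive.

**Lemma C.2.** *Suppose that $F=\min_{a\in\mathcal A}W_a$ near a point $\bar\nu$ with positive coordinates. Suppose that at $\bar\nu$ the $W_a$ have a common value $\bar\ell>0$ and are differentiable, with linearly independent gradients. Let $\mathcal A$ be partitioned into nonempty groups $\mathcal A_1,\dots,\mathcal A_J$ such that*
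$$\nabla W_a(\bar\nu)=g_jA_a\quad(a\in\mathcal A_j),\qquad A_a\ge0,\qquad g_j>0,\qquad g_{j+1}\le\zeta g_j,$$
*where $\zeta\in(0,1)$. Put*
$$P_k=\{\xi\ge0:A_a\cdot\xi\ge1\text{ for all }a\in\mathcal A_1\cup\dots\cup\mathcal A_k\},\qquad\rho'=\frac{\sup_\nu\rho^\star(\mu,\nu)}{1-\zeta}.$$
*Then there are $\xi^1\le\dots\le\xi^J$ with $\xi^k\in P_k$ and $|\xi^k|\le\rho'\min_{\xi\in P_k}|\xi|$.*

*Proof.* Let $G_k=g_1+\dots+g_k$ and $G_0=0$. Choose $v$ with $\nabla W_a(\bar\nu)\cdot v=G_{j-1}$ for all $a\in\mathcal A_j$ and all $j$. For small $\eta>0$, take the profile $\nu^\eta=\bar\nu+\eta v$ and the levels $\ell_k^\eta=\bar\ell+\eta G_k$. Uniformly for bounded $\xi$, and for $a\in\mathcal A_j$,
$$W_a(\nu^\eta+\eta\xi)-\ell_k^\eta=\eta g_j\Big(A_a\cdot\xi-\frac{G_k-G_{j-1}}{g_j}\Big)+o(\eta).\tag{8}$$
The fraction lies in $[1,1/(1-\zeta)]$ if $j\le k$, and it is nonpositive if $j>k$.

For $\xi\in P_k$ and $\epsilon>0$, the vector $\xi/(1-\zeta)+\epsilon\mathbf 1$ makes (8) positive for all $a$ when $\eta$ is small. Hence
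$$\limsup_{\eta\to0}\frac{C(\nu^\eta,\ell_k^\eta)}\eta\le\frac{\min_{P_k}|\xi|}{1-\zeta}.$$
Now take a chain (3) for $\nu^\eta$ and these levels, with ratio $\rho^\star(\mu,\nu^\eta)$, and divide it by $\eta$. The result is bounded. Any limit point is nested, satisfies the required size bounds, and has its $k$th term in $P_k$ by (8). ∎

### C.3 Proof of Theorem 2.2

**Upper bounds:** Lemma C.1 gives the bound $e$. For BAI, take $n=\nu$ in Section 4 and put $x^j=\mathbb E_\Theta M(\ell_j)-\nu$. Concavity of $F$ and Theorem 4.1 give (3) with $\rho=\rho_K$. Also, $\rho_K$ increases to $e/(e-1)$.

**The ski rental lower bound:** Put $f_j=1/J$ for $j<J$ and $f_J=1$. Suppose that a BAI instance satisfies Lemma C.2, that group $j$ has $k_j$ challengers, and that each of them has $R_a=f_j/k_j$ and $\partial_1W_a=g_j$ at $\bar\nu$. Then $A_a\cdot\xi=\xi_1+k_j\xi_a/f_j$. We claim that
$$\rho'\ge\rho_{J+1}.\tag{9}$$

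We have $\min_{P_k}|\xi|\le k/J$, by using only challengers when $k<J$ and only the leader when $k=J$. For the chain of Lemma C.2, put
$$p_j=\min(1,\xi_1^j),\qquad s_k=\frac1J\sum_{j\le k}(1-p_j).$$
From step $j$ onward, group $j$ holds mass at least $f_j(1-p_j)$. Therefore
$$p_k+s_k\le\rho'k/J\quad(k<J),\qquad1+s_{J-1}\le\rho'.$$

Let $\pi_k=(1-1/J)^{k-1}$. Multiply the $k$th inequality by $\pi_k$ for $k<J$, multiply the last one by $J\pi_J$, and add. Since
$$\pi_k(p_k+s_k)=\pi_k+J(\pi_ks_{k-1}-\pi_{k+1}s_k),$$
the left sides sum to $J$. Since $\pi_k/J=\pi_k-\pi_{k+1}$, the right sides sum to
$$\rho'\sum_{k\le J}\pi_k=\rho'J\big(1-(1-1/J)^J\big).$$
This proves (9).

**Statement 1:** Take $J=K-1$, $k_j=1$ and $\sigma_1=\bar\nu_1=1$. For arm $a=j+1$, put $v_j=\zeta^{-j}-1$ and
$$\bar\nu_a=f_jv_j,\qquad\sigma_a^2=f_jv_j^2,\qquad\Delta_a^2=2\zeta^{-j}.$$
Then $W_a=\zeta^{-j}/(1/N_1+\sigma_a^2/N_a)$. At $\bar\nu$ we have $W_a=1$, $\partial_1W_a=\zeta^j$ and $\partial_2W_a=\zeta^j/f_j$. By (9), $\sup_\nu\rho^\star\ge(1-\zeta)\rho_K$. Let $\zeta\to0$.

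**Statement 2:** Fix $J$, $\zeta$ and $\mu_1\in\mathcal S$, and set $\bar\nu_1=1$. Write $\varrho_j=f_j/k_j$. Choose the integers $k_j$ to grow so fast that consecutive terms of the sequence $(1+\varrho_j^{-1/2})^{-1}$ have ratio below $\zeta$.

For a challenger with gap $\Delta$, let $q_j(\Delta)$ solve $R(q)=\varrho_j$. By (7),
$$R(q)=q^2\,\frac{\Psi(\mu_1,x)}{\Psi(\mu_1-\Delta,x)},$$
so $q_j(\Delta)\to\sqrt{\varrho_j}$ as $\Delta\to0$. The index $W(1,q_j(\Delta))$ is continuous and positive in $\Delta$, and it tends to $0$ with $\Delta$. For small $\bar\ell$, let $\Delta^{(j)}$ be the least gap at which this index equals $\bar\ell$. Then $\Delta^{(j)}\to0$ as $\bar\ell\to0$.

Give each of the $k_j$ arms of group $j$ the gap $\Delta^{(j)}$ and the allocation $\bar\nu_a=q_j(\Delta^{(j)})$. Euler's identity gives $\bar\ell=g_j(1+\bar\nu_a/\varrho_j)$. Hence $g_j/\bar\ell\to(1+\varrho_j^{-1/2})^{-1}$, and $g_{j+1}\le\zeta g_j$ for small $\bar\ell$. By (9), $\sup_\nu\rho^\star\ge(1-\zeta)\rho_{J+1}$. Let $\zeta\to0$ and $J\to\infty$.

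**Statement 3:** Choose $a$ with $\mu_1>\mu_a>\mu_b$. For $i\in\{a,b\}$, let $x_i$ be the minimizer in $W_i(w_1,w_i)$, and put $\alpha_i=d(\mu_1,x_i)=\partial_1W_i(w_1,w_i)$. We first show that $\alpha_b<\alpha_a$.

Equality of the indexes at $w$ gives $\psi(x_a,\mu_a)=\psi(x_b,\mu_b)$, where
$$\psi(x,v)=d(\mu_1,x)+(\mu_1-x)\frac{d(v,x)}{x-v}\qquad(v<x<\mu_1).$$
This is the index $W(1,q)$ of an arm with mean $v$ at $q=(\mu_1-x)/(x-v)$, so it decreases strictly in $x$. It also decreases strictly in $v$, because $d(\cdot,x)$ is strictly convex and vanishes at $x$. If $x_b\le x_a$, then $\psi(x_b,\mu_b)\ge\psi(x_a,\mu_b)>\psi(x_a,\mu_a)$, a contradiction. So $x_b>x_a$ and $\alpha_b<\alpha_a$.

Let $\ell_0=\nu_b/w_b$. Since $\ell_0w\ge\nu$, the unique optimal total allocation at level $\ell_0$ is $\ell_0w$. Suppose that $\rho^\star=1$. Then for each small $\eta>0$, some $N$ with $\nu\le N\le\ell_0w$ is optimal at level $\ell_0-\eta$. It has $N_b=\ell_0w_b$. Also $N\to\ell_0w$ as $\eta\to0$, because $|N|\ge T^\star(\ell_0-\eta)$. Concavity gives
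$$\ell_0-\eta\le W_a(N_1,\ell_0w_a)\le\ell_0-\alpha_a(\ell_0w_1-N_1).$$
Hence, for small $\eta$,
$$W_b(N_1,N_b)\ge\ell_0-\eta\alpha_b/\alpha_a-o(\eta)>\ell_0-\eta.$$

Thus the constraint of arm $b$ is slack. For small $\eta$ we also have $N_1>\nu_1$. We may therefore decrease $N_1$ slightly, and keep the other indexes fixed by increasing each $N_i$, $i\ne1,b$, at rate $R_i(N_i/N_1)$. As $\eta\to0$, the sum of these rates tends to $1-r_b(w_1)<1$. This change lowers the cost, which contradicts optimality.

**Statement 4:** Take unit variance arms $0,1,\dots,J$. Put $\bar\nu_0=J^2\zeta^{-J}$ and $\bar\nu_i=1$ for $i\ge1$. For $1\le i,j\le J$, define
$$A_{ji}=\frac{\mathbf 1\{i\ge j\}}i,\qquad A_{j0}=\frac1{\bar\nu_0}\Big(J\zeta^{-j}-\sum_{i=j}^J\frac1i\Big)\in\Big(0,\frac1J\Big].$$
Let $z_j$ have coordinates $z_{ji}=\bar\nu_i\sqrt{A_{ji}}$ for $0\le i\le J$. The task is to find the unique maximizer of $\langle z,\mu\rangle$ over $z\in\{0,z_1,\dots,z_J\}$.

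The $z_j$ are linearly independent, so we can choose $\mu$ with $\langle z_j,\mu\rangle=-(2J\zeta^{-j})^{1/2}$. Computing the weighted distances to the halfspaces $\langle z_j,\cdot\rangle\ge0$ gives
$$F=\min_jW_j,\qquad W_j(N)=\frac{J\zeta^{-j}}{\sum_iz_{ji}^2/N_i}.$$
At $\bar\nu$ we have $W_j=1$ and $\nabla W_j=(\zeta^j/J)A_j$. Lemma C.2 applies with singleton groups, and $\min_{P_k}|\xi|\le k$, by putting mass $k$ on arm $k$.

In the resulting chain, move all mass from arm $0$ to arm $J$. This preserves nesting and size, and it preserves feasibility because $A_{j0}\le A_{jJ}$. Put $y_{ti}=(\xi_i^t-\xi_i^{t-1})/i\ge0$, with $\xi^0=0$. For every $k\le J$,
$$\sum_{t\le k\le i}y_{ti}\ge1,\qquad\sum_{t\le k}\sum_ii\,y_{ti}\le\rho'k.$$

These are the constraints of online bidding. Weight the second family by $1/k-1/(k+1)$ for $k<J$, and by $1/J$ for $k=J$. Summing gives
$$\sum_{t,i}y_{ti}\,\frac it\le\rho'\sum_{k\le J}\frac1k\le\rho'(1+\log J).$$
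Weight the first family by $\log(1+1/k)$ for $k_0\le k\le J$. Using $\log v\le v/e$,
$$\log\frac{J+1}{k_0}\le\sum_{i\ge k_0,\ t\le i}y_{ti}\log\frac{i+1}t\le\frac{1+1/k_0}e\,\rho'(1+\log J).$$
Letting $J\to\infty$, then $k_0\to\infty$ and $\zeta\to0$, shows that the supremum of $\rho^\star$ is at least $e$. ∎

### C.4 Proof of Proposition 2.1

Take $\nu=(4,1,A)$ with $A>4$, and $\ell=1$. The allocation $(4,4,A)$ reaches level $1$, so $0<C(\nu,1)\le3$.

With probability tending to one as $s\to\infty$, all empirical means stay within $0.1$ of the true means forever. The forced exploration of AT2 is sublinear, so it is inactive during the first $As$ rounds. Its anchor is $\sum_{a\ne1}(N_a/N_1)^2-1$, which is positive while $N_1\le N_3$.

AT2 therefore pulls only arm $1$ for at least $(A-4)s-1$ rounds. Meanwhile the empirical index of arm $2$ is at most $(1.2)^2s/2<\log(1/\delta)$, so AT2 does not stop. Hence $\mathcal R\ge(A-4)/3$. ∎

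## D Proofs from Section 4

**Proof of Lemma 4.1:** Write $\rho=\rho_K$, so that $\rho-1=\rho\theta$. We have $p(z)=1$ for $z\le\theta$, and $p(z)=(\rho-1)(1/z-1)$ for $\theta<z\le1$. Let $p_j=p(\Pi_j)$ and $G_j=r_1+\dots+r_j$. Let $\Phi_j$ be the left side of the lemma for the first $j$ rents, so that $\Phi_0=0$.

Let $J\le k$ be the last index with $\Pi_J>\theta$. For $1\le j\le J$, we have $r_j<1$ and
$$p_j-p_{j-1}=(\rho-1)\frac{r_j}{\Pi_j}=r_j(p_j+\rho-1).$$
Hence $\Phi_j-\Phi_{j-1}=\rho r_j$, and $\Phi_J=\rho G_J$. By the AM-GM inequality, $\theta<\Pi_J\le(1-G_J/m)^m$, so $G_J<1$. This settles the case $J=k$.

If $J<k$, then $p_j=1$ for all $j>J$, and
$$\Phi_k=\rho G_J+1-p_J=\rho\Big(G_J+1-\frac\theta{\Pi_J}\Big).$$
From $\Pi_{J+1}\le\theta$ we get $1-\theta/\Pi_J\le r_{J+1}$, so $\Phi_k\le\rho G_k$.

Next, apply AM-GM to the $m$ numbers consisting of $G_J,1-r_1,\dots,1-r_J$ and $m-1-J$ ones. Their sum is $m-1$, so $G_J\Pi_J\le\theta$. Therefore $\Phi_k\le\rho$ as well. ∎

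**Proof of Theorem 4.1.**

**Statement 1:** Fix $\ell$, and put
$$u_0=n_1/\ell,\qquad\bar u=\max(u_0,w_1),\qquad E_a=(h_a(\bar u)-n_a/\ell)_+.$$
For $l>0$ and $v\le\bar u$,
$$\Big(h_a(v)-\frac{n_a}l\Big)_+=\Big(h_a(\bar u)-\frac{n_a}l\Big)_++\int_v^{\bar u}r_a(u)\mathbf 1\{a\in B(u,l)\}\,du,\tag{10}$$
where both sides may be infinite. By definition,
$$\frac{C(n,\ell)}\ell=\min_{v\ge u_0}\Big\{v-u_0+\sum_{a\ne1}\Big(h_a(v)-\frac{n_a}\ell\Big)_+\Big\}.$$
The objective is nondecreasing for $v\ge w_1$, so we may restrict to $v\le\bar u$. By (10), each $u\in(u_0,v)$ contributes $1$, and each $u\in(v,\bar u)$ contributes $\sum_{a\in B(u,\ell)}r_a(u)$. Thus
$$\frac{C(n,\ell)}\ell\ge\sum_{a\ne1}E_a+\int_{u_0}^{\bar u}\min\Big\{1,\sum_{a\in B(u,\ell)}r_a(u)\Big\}\,du.\tag{11}$$

We now bound the path. For $u\in(u_0,\bar u)$ we have $u<w_1$, so the first condition in (4) holds. At each such $u$, order the challengers by $n_a/h_a(u)$, breaking ties by label. Every set $B(u,l)$ is an initial segment of this order. Let $\Pi_a(u)$ be the product of $(1-r_b(u))_+$ over all $b$ up to and including $a$.

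For the leader,
$$\frac{M_1(\ell)-n_1}\ell=(u_\Theta(\ell)-u_0)_+\le\int_{u_0}^{\bar u}\mathbf 1\{\Pi(u,\ell)\le\Theta\}\,du.\tag{12}$$

For a challenger $a$, fix $l\le\ell$ and put $v=M_1(l)/l\ge\max(u_0,u_\Theta(l))$. If $u\in(v,\bar u)$, then (4) fails at $(u,l)$, so $\Pi(u,l)>\Theta$. If also $a\in B(u,l)$, then $a\in B(u,\ell)$ and $\Pi_a(u)\ge\Pi(u,l)>\Theta$.

Note that $(lh_a(v)-n_a)_+\le\ell(h_a(v)-n_a/l)_+$. Apply (10) if $v\le\bar u$, and monotonicity of $h_a$ otherwise. The resulting bound does not depend on $l$, and it gives
$$\frac{M_a(\ell)-n_a}\ell\le E_a+\int_{u_0}^{\bar u}r_a(u)\mathbf 1\{a\in B(u,\ell),\ \Pi_a(u)>\Theta\}\,du.\tag{13}$$

Add (12) and the inequalities (13), and take expectations:
$$\frac{\mathbb E_\Theta D(\ell)}\ell\le\sum_{a\ne1}E_a+\int_{u_0}^{\bar u}\Big[p(\Pi(u,\ell))+\sum_{a\in B(u,\ell)}r_a(u)\big(1-p(\Pi_a(u))\big)\Big]du.$$
By Lemma 4.1, this is at most $\rho_K$ times the right side of (11).

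**Statement 2:** Let $H_a$ be the value of $h_a$ at the point where $r_a=1$. For $u>u_\Theta(l)$ the test fails, so (6) gives $lh_a(u)<n_a$ or $h_a(u)<H_a$. Letting $u$ decrease to $M_1(l)/l$ yields
$$M_a(\ell)\le\max(n_a,H_a\ell)\qquad(a\ne1).\tag{14}$$
Since also $M_1(\ell)\le\max(n_1,w_1\ell)$, the claim follows.

**Statement 3:** Let $\ell_0=\max_an_a/w_a$. For positive $l\ge\ell_0$, the set $B(w_1,l)$ contains every challenger. AM-GM then gives $\Pi(w_1,l)\le\theta\le\Theta$. Hence $M_1(l)=lw_1$ and $lh_a(M_1(l)/l)=lw_a$.

By (14), levels below $\ell_0$ contribute at most $\max(n_a,H_a\ell_0)$ to $M_a$. Also $H_a\ge w_a$, since $r_a(w_1)\le1$. So $M(\ell)=\ell w$ whenever $\ell\ge\ell_0\max_{a\ne1}H_a/w_a$, which holds if $|n|\le c_0\ell$ with $c_0$ small. In that case $D(\ell)=T^\star\ell-|n|\le C(n,\ell)$, and feasibility of $M(\ell)$ gives equality. ∎

## E Algorithmic allocations: proofs from Section 5

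**Proof of Lemma 5.1:** The bounds on $W_a^\lambda$ are in Lemma B.1. For $r\in(0,\infty)$, let $q_a^\lambda(r)$ solve $R_a^\lambda(q)=r$, and put
$$v_a^\lambda(r)=1/W_a^\lambda(1,q_a^\lambda(r)).$$
Then $v_a^\lambda$ is the inverse function of $r_a^\lambda$. By the implicit function theorem, $q_a^\lambda(r)$ and $v_a^\lambda(r)$ are smooth and positive in $(\lambda,r)$.

If $\mathcal T_\lambda(y,\ell)$ passes, then some $r_b^\lambda(u)\ge1/m$, where $u=y/\ell$. So $u\le\max_bv_b^\lambda(1/m)\le u_{\max}$, a constant for $\lambda$ near $\mu$. Choose $r_0\in(0,1)$ with $v_a^\mu(r_0)>u_{\max}$ for all $a\neq1$, and decrease $\epsilon_0$ so that this persists for $\lambda$. Then $r_a^\lambda(u)\ge r_0$ for all $a\ne1$ whenever the test passes.

By compactness, we can choose $c$ so that $v_a^\lambda(r)/v_a^\mu(r)\in[1/\kappa,\kappa]$ for all $r\in[r_0,1]$.

Let $\lambda',\lambda''$ be $\lambda,\mu$ in either order, and suppose that $\mathcal T_{\lambda'}(y,\ell)$ passes. For $r=\min(1,r_a^{\lambda'}(u))$, we have $u\le v_a^{\lambda'}(r)\le\kappa v_a^{\lambda''}(r)$. Hence
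$$r_a^{\lambda''}(u/\kappa)\ge\min(1,r_a^{\lambda'}(u)).$$
Also, $W_a^{\lambda'}(y,n_a)\le\ell$ implies $W_a^{\lambda''}(y,n_a)\le\kappa\ell$, so $B^{\lambda'}(u,\ell)\subset B^{\lambda''}(u/\kappa,\kappa\ell)$. Both conditions in (4) are unchanged when the rents are capped at $1$, and both are preserved when the rents or the set $B$ increase. So $\mathcal T_{\lambda''}(y,\kappa\ell)$ passes. ∎

**Proof of Proposition 5.1:** Write $\beta=\beta(t,\delta)$. Each arm receives at most $\sqrt t+1$ pulls from step 1 up to time $t$. Step 2 is not used after round $T_\epsilon$. If arm $a$ receives no pull from steps 3 or 4 in rounds $T_\epsilon+1,\dots,t$, the bound follows from $M_a\ge n_a$.

Otherwise, consider the last such pull, and let $\lambda,N,Z$ be the empirical means, counts and statistic just before it. Then $\|\lambda-\mu\|_\infty\le\epsilon$. Also $0<Z\le\beta$, since the algorithm had not stopped. As $N_a(t)\le N_a+\sqrt t+2$, it suffices to show that $N_a\le M_a(\kappa\beta)+c\epsilon\beta$.

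*Case $a=1$.* The test $\mathcal T_\lambda(N_1,Z)$ passed. By Lemma 5.1, $\mathcal T_\mu(N_1,\kappa Z)$ passes, so $N_1\le M_1(\kappa Z)\le M_1(\kappa\beta)$.

*Case $a\ne1$.* The test failed, and $W_a^\lambda(N_1,N_a)=Z$. Put $l=Z/\kappa$. By Lemma 5.1, $\mathcal T_\mu(N_1,l)$ fails. Together with $N_1\ge n_1$, this gives $N_1\ge M_1(l)$. Hence
$$z:=l\,h_a(N_1/l)\le M_a(l)\le M_a(\kappa\beta),\qquad W_a(N_1,z)=l.$$
By concavity,
$$(N_a-z)\,\partial_2W_a(N_1,N_a)\le W_a(N_1,N_a)-l\le(\kappa-1/\kappa)Z\le c\epsilon\beta.$$

It remains to bound the derivative from below. Since $n_a\le N_a$, arm $a$ belongs to $B^\lambda(N_1/Z,Z)$. The test failed, so (6) gives
$$R_a^\lambda(N_a/N_1)=r_a^\lambda(N_1/Z)<1.$$
Thus $N_a/N_1<q_a^\lambda(1)\le c$. The minimizer $x$ in $W_a(N_1,N_a)$ is therefore bounded away from $\mu_a$, and $\partial_2W_a(N_1,N_a)=\gamma_ad(\mu_a,x)\ge1/c$. We conclude that $N_a\le z+c\epsilon\beta$. ∎

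## F Proof of Theorem 3.1

The sampling rule does not use $\delta$, and correctness is Lemma B.2. Put $\Lambda=1+L$ and $\epsilon=\epsilon_0\Lambda^{-1/5}$. Summing Proposition 5.1 over the arms gives, for every $1\le t\le\tau_\delta$,
$$t\le D\big(\kappa\beta(t,\delta)\big)+c\epsilon\beta(t,\delta)+K(T_\epsilon+\sqrt t+2).\tag{15}$$
By Theorem 4.1(2) and Lemma B.2, the right side is at most $c(\Lambda+T_\epsilon+\sqrt t)$. Hence $\tau_\delta\le c_1(\Lambda+T_\epsilon)$ for a constant $c_1$.

If $T_\epsilon>\Lambda$, then $\tau_\delta\le2c_1T_\epsilon$. If $T_\epsilon\le\Lambda$, then $\tau_\delta\le2c_1\Lambda$, and so $\kappa\beta(\tau_\delta,\delta)\le L'$ for a deterministic level $L'=L+c\Lambda^{4/5}$. Applying (15) at $t=\tau_\delta$ in the second case, we obtain in both cases
$$\tau_\delta\le D(L')+c\,(\Lambda^{4/5}+T_\epsilon).$$

Lemma B.2 gives $\mathbb ET_\epsilon\le c\epsilon^{-4}\le c\Lambda^{4/5}$. By Theorem 4.1(1) and (1),
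$$\mathbb E_\mu\tau_\delta\le\rho_KC(n,L')+c\Lambda^{4/5}\le\rho_KC(n,L)+c\Lambda^{4/5}.$$
No constant depends on $n$ or $\delta$.

If $|n|\le c_0L$, then $|n|\le c_0L'$, and Theorem 4.1(3) gives $D(L')=C(n,L')$. The same calculation then holds with $1$ in place of $\rho_K$. ∎
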